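# SGD through the CWY Parametrization: Convergence to Local Minimizers and the Exact Last-Iterate Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact WY (CWY) transform and its truncation (T-CWY) represent orthogonal and Stiefel matrices as products of Householder reflections. Likhosherstov, Davis, Choromanski and Weller proved that stochastic gradient descent on the reflection vectors reduces the expected squared parameter gradient of the best iterate to $o(K^{-1/2+\epsilon})$. This does not make the matrix stationary, because the parametrization has spurious critical points. We show that the same iteration escapes them when the losses are smooth and the gradient noise is nondegenerate in matrix space. For a generic objective and every initialization, the matrices converge almost surely to a local minimizer, and the expected squared Riemannian gradient of the last iterate has exact order $(K\log K)^{-1/2}$. For CWY we also obtain a polynomial rate without genericity. The proofs rest on a triangular structure in the Hessian, which forces the noise to reach every unstable eigenvector although it is degenerate in parameter space.

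## 1 INTRODUCTION

Products of Householder reflections let one train an orthogonal weight matrix with an unconstrained optimizer (Mhammedi et al., 2017). Likhosherstov et al. (2021), cited below as LDCW, evaluate such products in parallel through the CWY transform and extend the construction to Stiefel manifolds. Let $f$ be the objective, $\Phi$ the parametrization and $F=f\circ\Phi$. Their convergence theorem (LDCW, Theorem 4) states that stochastic gradient descent (SGD) with steps $k^{-1/2}$ satisfies
$$\min_{0\le k<K}\mathbb E\|\nabla F(v_k)\|^2=o(K^{-1/2+\epsilon})\qquad\text{for all }\epsilon>0. \tag{1}$$

The object being trained, however, is the matrix $X_k=\Phi(v_k)$. Two effects keep (1) from controlling its gradient.

- The vectors grow during training, which shrinks $\nabla F$ without changing the matrix.
- The differential of $\Phi$ loses rank, so $\nabla F$ can vanish where the Riemannian gradient of $f$ does not. Under the hypotheses of (1), SGD can stay at such a point forever (Section 4).

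We address both effects without changing the iteration or its step sizes. Our contributions are as follows.

1. For CWY with any number $L\le N$ of reflections, **every spurious critical point is a strict saddle**. For both CWY and T-CWY, every unstable eigenvector at a critical point moves the matrix to first order (Theorem 1).

2. For smooth losses, nondegenerate noise and a generic objective, the matrices **converge to a local minimizer from every initialization**. The **last iterate has expected squared Riemannian gradient $\Theta((K\log K)^{-1/2})$**, and $\mathbb E\|\nabla F(v_K)\|^2=\Theta(K^{-1/2}/\log K)$ (Theorem 2, the main result).

3. For CWY, **genericity is not needed** to reach stationary matrices (Theorem 3).

We also sharpen (1), under its original hypotheses, to $O(K^{-1/2})$ with no dependence on the matrix size (Proposition 2). Proofs are collected in Appendix A.

## 2 RELATED WORK

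We recall three lines of work. Table 1 compares the guarantees that apply to the LDCW iteration.

### 2.1 Scale-Invariant Parameters

**Arora et al. (2019)** showed that the norms of scale-invariant parameters grow under SGD and act as an automatic decay of the step size. We use their observation in Lemma 3. For steps $k^{-1/2}$, they bound the best expected squared gradient at the normalized parameters by $O(K^{-1/2}\log^{3/2}K)$. This accounts for the first effect above, but not the second.

### 2.2 Critical Points of Parametrizations

**Riemannian SGD** (Bonnabel, 2013) uses no fixed parametrization, and **dynamic trivializations** (Lezcano-Casado, 2019) change it during training. Both are different algorithms from ours.

**Levin et al. (2022)** study when second-order critical points of a parametrized problem map to stationary points, a property they call "$2\Rightarrow1$". It holds for the Burer–Monteiro and low-rank factorizations (Journée et al., 2010; Ha et al., 2020). Theorem 1(b) is a quantitative version for Householder products. We borrow the use of rank-one test directions from this literature.

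### 2.3 Escaping Saddle Points

**Pemantle (1990)** and **Mertikopoulos et al. (2020)** prove saddle avoidance when the noise excites all parameter directions. The latter also give a last-iterate upper bound, conditional on staying near a nondegenerate minimizer. Here the noise lies in the range of $D\Phi^*$, whose dimension is below $N^2/2$ when there are $N^2$ parameters, and all minimizers of $F$ are degenerate.

**Brandière and Duflo (1996)** and **Daneshmand et al. (2018)** require excitation only along unstable directions. We prove such excitation for $\Phi$. Our escape argument then adapts the two-trajectory coupling and the "improve or localize" principle of **Jin et al. (2021)**.

**Table 1.** Guarantees for SGD with steps $k^{-1/2}$. The assumptions are defined in Section 3.

| RESULT | EXTRA ASSUMPTIONS | GRADIENT | ITERATE | EXPECTED SQUARED NORM |
|---|---|---|---|---|
| LDCW | none | parameter | best | $o(K^{-1/2+\epsilon})$ |
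| Arora et al. | smooth sample losses | normalized parameter | best | $O(K^{-1/2}\log^{3/2}K)$ |
| Proposition 2 | none | parameter | best | $O(K^{-1/2})$, free of $N$ |
| Theorem 2 | (A1), (A2), regular $f$ | parameter | last | $\Theta(K^{-1/2}/\log K)$ |
| Theorem 2 | (A1), (A2), regular $f$ | Riemannian | last | $\Theta((K\log K)^{-1/2})$ |
| Theorem 3 | (A1), (A2), Lipschitz Hessian, CWY | Riemannian | best | $O(K^{-1/12}\log K)$ |

## 3 CONVERGENCE ON $\mathcal O(N)$ AND $\mathrm{St}(N,M)$

We fix the setting, describe the critical points of $F$, and then state the stochastic guarantees.

### 3.1 CWY and T-CWY

Let $N\ge2$. We treat two cases together: **CWY**, where $M=N$ and $1\le L\le N$, and **T-CWY**, where $L=M<N$. Let $E$ consist of the first $M$ columns of $I_N$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

For $v=(v^{(1)},\dots,v^{(L)})$ with nonzero blocks in $\mathbb R^N$, put
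$$\Phi(v)=H(v^{(1)})\cdots H(v^{(L)})E,\qquad H(u)=I-2uu^\top/\|u\|^2 .$$
Let $U$ have columns $v^{(l)}/\|v^{(l)}\|$, and let $S$ be $\frac12I$ plus the strictly upper triangular part of $U^\top U$. The CWY identity (Joffrain et al., 2006; LDCW, Theorem 2) reads
$$E-\Phi(v)=US^{-1}U^\top E. \tag{2}$$

The image $\mathcal M$ of $\Phi$ is compact. For T-CWY it is $\mathrm{St}(N,M)=\{X:X^\top X=I_M\}$ (LDCW, Theorem 3). For CWY it consists of the $Q\in\mathcal O(N)$ with $\operatorname{rank}(Q-I)\in\{L,L-2,\dots\}$, by the real normal form. Set
$$\mathcal M^\circ=\{X\in\mathcal M:\operatorname{rank}(X-E)=L\},\qquad\Sigma=\mathcal M\setminus\mathcal M^\circ .$$
The set $\mathcal M^\circ$ is open in $\mathcal M$ and is a smooth manifold (Lemma 1).

On $\mathcal M^\circ$, let $\operatorname{grad}f$ be the projection of $\nabla f$ onto the tangent space of $\mathcal M^\circ$. On $\Sigma$, we project onto the whole tangent space of $\mathrm{St}(N,M)$. For T-CWY, and for CWY with $L\ge N-1$, this is the usual Riemannian gradient everywhere. We call $X$ *stationary* if $\operatorname{grad}f(X)=0$.

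Let $\tilde f_1,\tilde f_2,\dots$ be independent copies of a random differentiable function $\tilde f$, and let $\tilde F_k=\tilde f_k\circ\Phi$. From any deterministic $v_0$ with nonzero blocks, the LDCW iteration is
$$v_k=v_{k-1}-k^{-1/2}\nabla\tilde F_k(v_{k-1}),\qquad X_k=\Phi(v_k). \tag{3}$$
We use three assumptions, of which the first is that of LDCW.

- **(A0)** On $\mathrm{St}(N,M)$, $\nabla f$ is $M_1$-Lipschitz, $\mathbb E\nabla\tilde f=\nabla f$ and $\mathbb E\|\nabla\tilde f\|^2\le M_2$.
- **(A1)** $f$ is $C^2$. One constant bounds both the norm and the Lipschitz constant of $\nabla\tilde f$ on $\mathrm{St}(N,M)$, for all realizations.
- **(A2)** $\operatorname{Var}\langle\nabla\tilde f(X),Z\rangle>0$ for all $X\in\mathcal M$ and all nonzero $Z$ tangent to $\mathrm{St}(N,M)$ at $X$.

Assumption (A1) holds for minibatches drawn from finitely many $C^2$ losses. Assumption (A2) concerns the matrix only. It can always be enforced by adding $\langle\Xi,X\rangle$ to $\tilde f(X)$, where $\Xi$ has independent symmetric entries $\pm t$ and $t>0$ is arbitrarily small. The result is still an instance of (3) with the same $f$.

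### 3.2 Critical Points

Define
$$G(X)=\nabla f(X)X^\top-X\nabla f(X)^\top,\qquad\chi(v)=\max\{\|\nabla F(v)\|,\,-\lambda_{\min}(\nabla^2F(v))\}.$$
The skew-symmetric matrix $G(X)$ vanishes exactly when the gradient of $f$ on $\mathrm{St}(N,M)$ does. The function $\chi$ vanishes exactly at the second-order critical points of $F$.

Let $\mathcal K(X)=\{0\}$ for CWY and $\mathcal K(X)=E\ker(X-E)$ for T-CWY. Call $X\in\Sigma$ *exceptional* if $G(X)z=0$ for all $z\perp\mathcal K(X)$. For CWY this just means that $X\in\Sigma$ is stationary.

**Theorem 1.** *Let $f$ be $C^2$, and let $\mathcal C=\{v:a_-\le\|v^{(l)}\|\le a_+\text{ for all }l\}$ with $0<a_-<a_+$. There is a constant $C$ such that the following hold for all $v\in\mathcal C$.*

*(a) If $e$ is a unit eigenvector of $\nabla^2F(v)$ with eigenvalue $\lambda$, then $|\lambda|\le C(\|\nabla F(v)\|+\|D\Phi(v)e\|)$.*

*(b) For CWY, $\|\operatorname{grad}f(\Phi(v))\|^2\le C\chi(v)$.*

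*(c) For both parametrizations, if $\chi(v)=0$ and $\Phi(v)\in\Sigma$, then $\Phi(v)$ is exceptional.*

Since $e^\top\nabla\tilde F=\langle\nabla\tilde f,D\Phi\,e\rangle$, part (a) turns noise in matrix space into noise along the unstable eigenvectors of $F$.

We call $f$ **regular** if it satisfies two conditions.

- **(R1)** It has no exceptional point.
- **(R2)** If $X^*\in\mathcal M^\circ$ is stationary and the Riemannian Hessian at $X^*$ is positive semidefinite, then this Hessian is nonzero, and $0\le f-f(X^*)\le C\|\operatorname{grad}f\|^2$ near $X^*$ for some $C$.

Condition (R2) holds if $f$ is Morse on $\mathcal M^\circ$. It also allows the manifolds of minimizers that symmetries create.

**Proposition 1.** *For every $C^2$ function $f$ and almost every $B\in\mathbb R^{N\times M}$, the function $f+\langle B,\cdot\rangle$ is regular and is Morse on $\mathcal M^\circ$.*

### 3.3 SGD Convergence Analysis

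We begin with an elementary sharpening of (1) that needs no new hypothesis.

**Proposition 2.** *Assume (A0). Let $A=\min_l\|v_0^{(l)}\|$ and $\Delta=\max_{\mathcal M}f-\min_{\mathcal M}f$. Then $\Delta\le\pi L\sqrt{2M_2}$, and for all $K\ge1$,*
$$\min_{0\le k<K}\mathbb E\|\nabla F(v_k)\|^2\le\frac2{\sqrt K}\left(\Delta+\frac{8L^2M_2(8M_1+9\sqrt{M_2})}{A^4}\right).$$

The bound in the proof of LDCW has an additional factor of order $N^{7/2}\log K$. Our main result concerns the matrices themselves.

**Theorem 2.** *Assume (A0)–(A2), and let $f$ be regular. For CWY and T-CWY, and for every initialization, the iteration (3) satisfies*
$$\mathbb E\|\operatorname{grad}f(X_K)\|^2=\Theta\!\left(\frac1{\sqrt{K\log K}}\right),\qquad\mathbb E\|\nabla F(v_K)\|^2=\Theta\!\left(\frac1{\sqrt K\,\log K}\right).$$
*Almost surely, the distance from $X_k$ to the set of local minimizers of $f$ on $\mathcal M$ tends to zero. If $f$ is also Morse on $\mathcal M^\circ$, then $X_k$ converges almost surely to a local minimizer.*

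The expectations are unconditional, and the lower bounds show that neither rate can be improved for this iteration. The implied constants depend on $N$, $L$, $f$, the noise and $v_0$. There is therefore no conflict with the worst-case lower bounds of Arjevani et al. (2023), whose instances depend on $K$.

For CWY, stationarity does not require regularity.

**Theorem 3.** *Assume (A0)–(A2), and consider CWY with any initialization.*

*(a) Fix $\varepsilon>0$. The expected number of $k<K$ such that $\|\operatorname{grad}f(X_k)\|\ge\varepsilon$, or $X_k$ is at distance at least $\varepsilon$ from all stationary points, is $O(\sqrt K\log^{5/2}K)$. In particular, $\min_{k<K}\mathbb E\|\operatorname{grad}f(X_k)\|^2\to0$.*

*(b) If $\nabla^2f$ is locally Lipschitz, then $\min_{k<K}\mathbb E\|\operatorname{grad}f(X_k)\|^2=O(K^{-1/12}\log K)$.*

## 4 EXAMPLES

Two examples explain the hypotheses.

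### 4.1 The Noise Assumption Cannot Be Dropped

Let $N\ge3$, $L=M$ and $\tilde f(X)=f(X)=X_{21}$. Start from $v_0^{(l)}=e_N$ for all $l$. Then $G(X_0)=e_2e_1^\top-e_1e_2^\top$ is nonzero and annihilates $e_N$. By formula (5) below, $\nabla F(v_0)=0$. The left side of (1) is zero, yet the matrix stays at a nonstationary point.

For $M=1$, this $f$ is a regular height function on the sphere, so Theorem 2 fails without (A2). The case $M=N$ shows the same for Theorem 3.

### 4.2 T-CWY Can Have Spurious Local Minima

Let $2\le M\le N/2$ and $f(X)=\|X-ER\|^2$, where $R\in\mathcal O(M)$, $R\ne I$ and $R+R^\top\succ0$. With $U_1=E^\top U$, identity (2) gives
$$F(v)-f(E)=2\operatorname{Tr}(R^\top U_1S^{-1}U_1^\top).$$
This quadratic form in $U_1$ is positive definite for $S=\frac12I$, hence also for nearby $S$. So every $v$ with $U^\top U=I$ and $U_1=0$ is a local minimizer of $F$. Its image $E$ is not stationary, because $G(E)=2E(R^\top-R)E^\top\ne0$. Thus Theorem 1(b) does not extend to T-CWY.

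## 5 CONCLUSION

With smooth losses and nondegenerate matrix noise, SGD through CWY and T-CWY finds local minimizers of generic objectives, and its last-iterate rate is determined up to constants. For CWY it approaches stationary matrices for every $C^2$ objective. We do not know the best exponent in Theorem 3(b), and we have not tracked how the constants in Theorems 2 and 3 depend on the dimension.

## A PROOFS

The letters $c,C$ denote positive constants that may change between occurrences. They depend on the fixed data of the problem, never on time.

We write $a\wedge b=ab^\top-ba^\top$. For a given $v$, put $X=\Phi(v)$, $G=G(X)$ and
$$P_l=H(v^{(1)})\cdots H(v^{(l)}),\qquad P_0=I,\qquad w_l=P_{l-1}v^{(l)}/\|v^{(l)}\|,\qquad W=[w_1\cdots w_L].$$
The matrices $W$ and $U$ differ by a unit triangular factor, so they have a common column space $\mathcal W$. Every $P_l$ fixes $\mathcal W^\perp$ pointwise. For $\xi=(\xi_1,\dots,\xi_L)$ let $\hat\xi_l=P_{l-1}\xi_l$. The map $\xi\mapsto\hat\xi$ is an isometry.

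### A.1 Theorem 1

**Lemma 1.** *The derivative of $P_l$ in direction $\xi$ is $\Lambda_lP_l$, where*
$$\Lambda_l=\sum_{j\le l}\frac2{\|v^{(j)}\|}\,\hat\xi_j\wedge w_j. \tag{4}$$
*Consequently $D\Phi(v)\xi=\Lambda_LX$ and*
$$\nabla_{v^{(l)}}F=\frac2{\|v^{(l)}\|}P_{l-1}^\top Gw_l=\frac2{\|v^{(l)}\|^2}P_{l-1}^\top GP_{l-1}v^{(l)}. \tag{5}$$
*Moreover, $\mathcal M^\circ$ is an embedded manifold, and $\Phi$ is a submersion from $\Phi^{-1}(\mathcal M^\circ)$ onto it.*

*Proof.* Direct differentiation gives $(DH(u)\zeta)H(u)=2\,\zeta\wedge u/\|u\|^2$. The product rule yields (4). Formula (5) follows from $\langle\nabla f,(a\wedge b)X\rangle=a^\top Gb$.

For CWY, a point $Q\in\mathcal M^\circ$ is specified by the $L$-plane $\operatorname{range}(Q-I)$, which depends smoothly on $Q$, and an orthogonal map of that plane with no nonzero fixed vector. So $\mathcal M^\circ$ is an embedded manifold of dimension $L(N-L)+\binom L2$. Over $\mathcal M^\circ$ we have $\dim\mathcal W=L$ by (2). The matrices $a\wedge w$ with $w\in\mathcal W$ then span a space of the same dimension as $\mathcal M^\circ$, so $\Phi$ is a submersion.

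For T-CWY, $\mathcal M^\circ$ is open in $\mathrm{St}(N,M)$. If $W^\top Xa=0$, then $P_L$ fixes $Xa=P_LEa$, so $Xa=Ea$. Thus
$$\ker(W^\top X)\subset\ker(X-E), \tag{6}$$
and $W^\top X$ is invertible over $\mathcal M^\circ$. Suppose $Y$ is orthogonal to the range of $D\Phi$, that is, $(YX^\top-XY^\top)W=0$. Multiplying by $I-XX^\top$ shows that $Y=XB$ for some $B$. Substituting back gives $B=B^\top$. Hence $Y$ is normal to $\mathrm{St}(N,M)$, and $D\Phi$ maps onto the tangent space. ∎

**Lemma 2.** *Let $v\in\mathcal C$ and $\gamma=\|\nabla F(v)\|$. Let $T$ be the lower triangular $L\times L$ matrix with*
$$T_{ll}=\frac2{\|v^{(l)}\|^2},\qquad T_{lj}=\frac{4\,w_j^\top w_l}{\|v^{(j)}\|\|v^{(l)}\|}\quad(j<l).$$
*For a direction $\xi$, let $\dot G=DG(X)[D\Phi\,\xi]$, so that $\|\dot G\|\le C\|D\Phi\,\xi\|$. Then, uniformly on $\mathcal C$,*
$$P_{l-1}(\nabla^2F\,\xi)_l=\sum_{j\le l}T_{lj}\,G\hat\xi_j+\frac2{\|v^{(l)}\|}\dot Gw_l+O(\gamma\|\xi\|). \tag{7}$$

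*Proof.* By (5), $\|GW\|\le C\gamma$. Differentiate the last expression in (5). The derivatives of the scalar factor and of $P_{l-1}^\top$ multiply $Gw_l$, so they contribute $O(\gamma\|\xi\|)$. The derivative of $G$ gives the middle term of (7).

The derivative of $P_{l-1}v^{(l)}$ is $\hat\xi_l+\|v^{(l)}\|\Lambda_{l-1}w_l$. By (4),
$$G\Lambda_{l-1}w_l=\sum_{j<l}\frac{2\,w_j^\top w_l}{\|v^{(j)}\|}\,G\hat\xi_j+O(\gamma\|\xi\|).$$
This gives the first term of (7). ∎

*Proof of Theorem 1.* **(a)** By (7),
$$\|(T\otimes G-\lambda I)\hat e\|\le C(\gamma+\|D\Phi\,e\|).$$
Since $G$ is skew-symmetric, $T\otimes G-\lambda I$ is unitarily similar to a direct sum of matrices $\mathrm i\omega T-\lambda I$ with $\omega$ real. Such a matrix is triangular, and its diagonal entries are nonzero whenever $(\omega,\lambda)\ne(0,0)$. By homogeneity in $(\omega,\lambda)$ and compactness of $\mathcal C$, its least singular value is at least $c\sqrt{\omega^2+\lambda^2}\ge c|\lambda|$. This proves (a).

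For the other parts we use rank-one directions. Given unit vectors $y\in\mathbb R^L$ and $z\in\mathbb R^N$, let $\bar y_l=\|v^{(l)}\|y_l$ and define $\xi$ by $\hat\xi_l=\bar y_lz$. The first term of (7) is then $(T\bar y)_l\,Gz$. It is orthogonal to $\hat\xi_l$, because $z^\top Gz=0$. Since $\|T\bar y\|\ge c$, formulas (4) and (7) give
$$\begin{aligned}D\Phi\,\xi&=2(z\wedge Wy)X,\\ \xi^\top\nabla^2F\,\xi&=2z^\top\dot GWy+O(\gamma),\\ \|\nabla^2F\,\xi\|&\ge c\|Gz\|-C(\gamma+\|D\Phi\,\xi\|).\end{aligned} \tag{8}$$

**(b)** Let $s=\|\operatorname{grad}f(X)\|$, which we may assume positive, and let $\sigma=\min_{\|y\|=1}\|Wy\|$. We have $s\le C\|G\|_2$.

We claim that $\sigma s\le C\gamma$. If $X\in\Sigma$, then $\sigma=0$ by (2). Otherwise the tangent space is spanned by the vectors $(a\wedge w)X$ with $w\in\mathcal W$, and so
$$s\le C\max_{w\in\mathcal W,\ \|w\|=1}\|Gw\|\le C\|GW\|/\sigma.$$
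This proves the claim.

Fix a small $\eta\in(0,1)$. If $\gamma>\eta s^2$, then (b) holds. Otherwise $\sigma\le C\eta s$. Choose $y$ with $\|Wy\|=\sigma$ and $z$ with $\|Gz\|=\|G\|_2$. Since $s$ is bounded, (8) gives, for small $\eta$,
$$\|\nabla^2F\,\xi\|\ge cs,\qquad|\xi^\top\nabla^2F\,\xi|\le C(\sigma^2+\gamma)\le C\eta s^2,$$
with constants independent of $\eta$. The matrix $B=\nabla^2F+\chi I$ is bounded and positive semidefinite, so $\|B\xi\|^2\le C\,\xi^\top B\xi$. Therefore $c^2s^2\le C(\eta s^2+\chi)$. Taking $\eta$ small proves (b).

**(c)** For CWY this follows from (b). For T-CWY we first check that $W^\top X$ is singular. This is clear if $U$ has dependent columns. Otherwise take $a\ne0$ with $Xa=Ea$. Then (2) gives $U^\top Ea=0$, hence $W^\top Xa=0$.

As $W^\top X$ is square, there is a unit $y$ with $X^\top Wy=0$. Take any unit $z\perp\operatorname{range}X$. In (8) we have $\gamma=0$ and $D\Phi\,\xi=0$, so $\dot G=0$ and $\xi^\top\nabla^2F\,\xi=0$. Positive semidefiniteness forces $\nabla^2F\,\xi=0$, and hence $Gz=0$.

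Also $GW=0$ by (5). So $G$ vanishes on $\mathcal W+(\operatorname{range}X)^\perp$. The orthogonal complement of this space is $X\ker(W^\top X)$, which lies in $\mathcal K(X)$ by (6). ∎

### A.2 Proposition 1

*Proof.* Consider the semialgebraic set
$$\mathcal Y=\{(X,Y):X\in\Sigma,\ (YX^\top-XY^\top)z=0\text{ for all }z\perp\mathcal K(X)\}.$$
The kernel of $Y\mapsto YX^\top-XY^\top$ is the normal space of $\mathrm{St}(N,M)$. The skew-symmetric matrices vanishing on $\mathcal K(X)^\perp$ form a space of dimension $\binom d2$, where $d=\dim\mathcal K(X)$. So the fiber of $\mathcal Y$ over $X$ has dimension at most $NM-\dim\mathrm{St}(N,M)+\binom d2$.

For CWY, $d=0$, and $\Sigma$ has positive codimension in $\mathcal O(N)$ because $\operatorname{rank}(Q-I)\le N-2$ on it. For T-CWY, a point with a given $d\ge1$ is specified by a $d$-plane in $\mathbb R^M$ and an element of $\mathrm{St}(N-d,M-d)$. These points have codimension $d(N-M)+\binom d2>\binom d2$ in $\mathrm{St}(N,M)$. In both cases $\dim\mathcal Y<NM$.

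Condition (R1) fails for $f+\langle B,\cdot\rangle$ only if $B$ lies in the image of $\mathcal Y$ under the $C^1$ map $(X,Y)\mapsto Y-\nabla f(X)$. This image is a null set.

Now restrict the same map to the normal bundle of $\mathcal M^\circ$, which has dimension $NM$. Its regular values are exactly the $B$ for which $f+\langle B,\cdot\rangle$ is Morse on $\mathcal M^\circ$. Sard's theorem for $C^1$ maps between manifolds of equal dimension completes the proof. ∎

### A.3 Proposition 2

*Proof.* By (5), each block $g_l$ of $\nabla\tilde F_k(v_{k-1})$ is orthogonal to $v_{k-1}^{(l)}$, and $\|g_l\|\le4\|\nabla\tilde f_k\|/\|v_{k-1}^{(l)}\|$. In particular, block norms never decrease. Put
$$b_l=k^{-1/2}\|g_l\|/\|v_{k-1}^{(l)}\|,\qquad b=\sum_lb_l,\qquad\text{so that}\quad\mathbb Eb^2\le\frac{16L^2M_2}{kA^4}.$$

Along the segment from $v_{k-1}$ to $v_k$, parametrized by $t\in[0,1]$, block $l$ turns in a fixed plane by the angle $\alpha(t)=\arctan(tb_l)$. We have $|\alpha'|\le b_l$ and $|\alpha''|\le b_l^2$. The first derivative of a reflection with respect to this angle has spectral norm $2$ and Frobenius norm $2\sqrt2$. The second has Frobenius norm $4\sqrt2$.

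The image path therefore satisfies $\|\dot X\|\le2\sqrt2\,b$ and $\|\ddot X\|\le6\sqrt2\,b^2\le9b^2$. Since $\|\nabla f\|\le\sqrt{M_2}$, the derivative of $t\mapsto f(X(t))$ is $(8M_1+9\sqrt{M_2})b^2$-Lipschitz. Hence
$$\mathbb EF(v_k)\le\mathbb EF(v_{k-1})-k^{-1/2}\,\mathbb E\|\nabla F(v_{k-1})\|^2+\frac{8L^2M_2(8M_1+9\sqrt{M_2})}{kA^4}.$$
Sum over $K/2<k\le K$, where $\sum k^{-1}\le1$ and $\sum k^{-1/2}\ge\sqrt K/2$. This gives the rate.

Finally, any two points of $\mathcal M$ are joined by turning each reflection through an angle of at most $\pi/2$. That path has length at most $\sqrt2\pi L$, which bounds $\Delta$. ∎

### A.4 Theorem 2

We outline the argument first. Lemma 3 shows that all blocks have norm of order $(\log n)^{1/4}$ during $[n,4n]$. After rescaling, (3) becomes SGD on a fixed compact set with steps of order $(n\log n)^{-1/2}$. Lemma 4 uses Theorem 1(a) to show that $F$ decreases wherever $\chi$ is not small. For regular $f$, the iterates then reach a neighborhood of the local minimizers and stay there. A two-sided recursion gives the rate.

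Assume (A0)–(A2), and let $\mathcal F_k$ be generated by the first $k$ samples. By continuity and compactness, the variance in (A2) is at least $c\|Z\|^2$. Since the gradients are bounded, there is $p>0$ such that independent copies $\tilde f,\tilde f'$ satisfy
$$\mathbb P\big(|\langle\nabla\tilde f(X)-\nabla\tilde f'(X),Z\rangle|\ge c\|Z\|\big)\ge4p \tag{9}$$
for all $X\in\mathcal M$ and all tangent $Z$.

**Lemma 3.** *There are $0<a_-<a_+$ and, for large $n$, events $\mathcal A_n\in\mathcal F_n$ with $\mathbb P(\mathcal A_n^c)\le e^{-c\sqrt n}$, with the following property. On $\mathcal A_n$, whatever the later samples are,*
$$a_-\le\|v_k^{(l)}\|/(\log n)^{1/4}\le a_+\qquad(n\le k\le4n,\ 1\le l\le L).$$

*Proof.* Let $\tilde G$ be defined from $\tilde f$ as $G$ is from $f$. For each $X$ and unit $w$ there is a vector $a$ with $(a\wedge w)X\ne0$. If $X^\top w\ne0$, take any nonzero $a\perp w$. Otherwise take a column of $X$. Hence (A2) and compactness give $\mathbb E\|\tilde G(X)w\|^2\ge c$.

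Fix $l$. Put $r_k=\|v_k^{(l)}\|^2$, and let $\alpha_k=\|\tilde G_kw_l\|^2$, evaluated at $v_{k-1}$. By (5) and orthogonality, $r_k=r_{k-1}+4\alpha_k/(kr_{k-1})$. As $\alpha_k\le C$ and $r_{k-1}\ge r_0$,
$$8\alpha_k/k\le r_k^2-r_{k-1}^2\le C/k.$$
The upper bound follows by summation.

For the lower bound, we have $\mathbb E[\alpha_k\mid\mathcal F_{k-1}]\ge c$ and $\sum_{k>\sqrt n}k^{-2}\le C/\sqrt n$. By Azuma's inequality, $\sum_{\sqrt n<k\le n}\alpha_k/k\ge c\log n$ except with probability $e^{-c\sqrt n}$. Take a union bound over $l$ and use that $r_k$ is nondecreasing. ∎

From now on, $\mathcal C$ is the set of Theorem 1 with these $a_\pm$, and $n$ is large. We work on $\mathcal A_n$ and put $x_k=v_k/(\log n)^{1/4}\in\mathcal C$ and $h=(n\log n)^{-1/2}$. Scale invariance gives $X_k=\Phi(x_k)$ and, for $n<k\le4n$,
$$x_k=x_{k-1}-h_k(\nabla F(x_{k-1})+\zeta_k),\qquad h_k=(k\log n)^{-1/2}\in[h/2,h].$$
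Here $\zeta_k=(\nabla\tilde F_k-\nabla F)(x_{k-1})$ is a bounded martingale difference. The maps $\nabla\tilde F_k$ are uniformly bounded and Lipschitz on $\mathcal C$. By Taylor's theorem,
$$F(x_k)\le F(x_{k-1})-h_k\|\nabla F(x_{k-1})\|^2-h_k\nabla F(x_{k-1})^\top\zeta_k+Ch^2. \tag{10}$$

**Lemma 4.** *There are $c_0\in(0,1)$, $C_0$ and $c>0$ such that the following holds for all large $n$. Suppose that*
$$0<\kappa\le1,\qquad\rho\le c_0\kappa^2,\qquad\rho\kappa\ge n^{-1/4}\log n,$$
*and that $\|\nabla^2F(x)-\nabla^2F(x')\|_2\le c_0\kappa^2$ whenever $x\in\mathcal C$ and $\|x-x'\|\le\rho$. Let $m=\lceil C_0\log n/(\kappa h)\rceil$. For $n\le j\le3n$, on the event $\mathcal A_n\cap\{\chi(x_j)\ge\kappa\}$,*
$$\mathbb E\Big[\sum_{k=j+1}^{j+m}h_k\|\nabla F(x_{k-1})\|^2\,\Big|\,\mathcal F_j\Big]\ge\frac{c\rho^2\kappa}{\log n}. \tag{11}$$

*Proof.* All constants in this proof are independent of $\kappa$ and $\rho$. We take $c_0<a_-/2$, so that the balls considered lie in the domain of $F$. The hypotheses imply $m\le n$ and
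$$\frac{h\log n}{\kappa^6}\le\frac{h\log n}{\rho^2\kappa^2}\le(\log n)^{-3/2}. \tag{12}$$
Condition on $\mathcal F_j$. Let $C_1\ge1$ be the constant of Theorem 1(a), and put $c_1=1/(2C_1)$.

Suppose first that $\|\nabla F(x_j)\|\ge c_1\kappa$. Steps have length at most $Ch$, so the gradient norm stays above $c_1\kappa/2$ for $c\kappa/h$ steps. The sum in (11) is then at least $c\kappa^3$, which suffices.

Otherwise $\mathcal H=\nabla^2F(x_j)$ has a unit eigenvector $e$ with eigenvalue at most $-\kappa$. Theorem 1(a) gives $\|D\Phi(x_j)e\|\ge c_1\kappa$.

Put $g=\kappa/(NL+1)$. By pigeonhole, some interval $(t,t+g)\subset[0,\kappa]$ contains no eigenvalue of $-\mathcal H$. Let $\Pi$ be the spectral projector of $-\mathcal H$ for $[t+g,\infty)$. Then $\Pi e=e$.

*Coupling.* Let $x'$ be the trajectory obtained by redrawing sample $j+1$ and keeping all other samples. It has the same conditional law as $x$ and also stays in $\mathcal C$. Put $d_k=x_k-x'_k$.

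We always have $\|d_{j+1}\|\le Ch$. By (9), with probability at least $4p$ we also have $|e^\top d_{j+1}|\ge c\kappa h$. On that event $d_{j+1}$ lies in the cone
$$\|\Pi d\|\ge\theta\|(I-\Pi)d\|, \tag{13}$$
where $\theta=c_2\kappa\le1$ for a constant $c_2>0$.

*One block.* Divide the steps after $j+1$ into blocks of length $\ell=\lceil1/h\rceil$. Consider a block from $i$ to $i+\ell$. Its step sizes sum to a number in $[1/2,2]$. Lipschitz continuity gives $\|d_k\|\le C\|d_i\|$ throughout the block. Write
$$d_k=(I-h_k\mathcal H)d_{k-1}-h_k\beta_k-h_k\mu_k,\qquad\beta_k=\nabla F(x_{k-1})-\nabla F(x'_{k-1})-\mathcal Hd_{k-1}.$$
The term $\mu_k$ is a martingale difference for the coupled process, with $\|\mu_k\|\le C\|d_{k-1}\|$. With $R_k=\prod_{k<k'\le i+\ell}(I-h_{k'}\mathcal H)$, we have $\|R_k\|_2\le C$ and
$$d_{i+\ell}=R_id_i-\sum_kh_kR_k\beta_k-\sum_kh_kR_k\mu_k. \tag{14}$$

The last sum has conditional second moment at most $Ch\|d_i\|^2$. By Chebyshev's inequality, its norm is at most $g\theta\|d_i\|/16$, except with probability $Ch/\kappa^4$. Call the block *good* in that case.

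While both trajectories remain within distance $\rho$ of $x_j$, we have $\|\beta_k\|\le c_0\kappa^2\|d_{k-1}\|$. For small $c_0$, the first sum in (14) then also has norm at most $g\theta\|d_i\|/16$.

Let $\nu=\prod_k(1+h_kt)\ge1$, the product being over the block. Since $h\|\mathcal H\|_2\le1$, the choice of $\Pi$ gives
$$\|\Pi R_id\|\ge(\nu+g/2)\|\Pi d\|,\qquad\|(I-\Pi)R_id\|\le\nu\|(I-\Pi)d\|.$$
Suppose that $d_i$ satisfies (13), the block is good, and both trajectories remain in the ball. Then $\|d_i\|\le2\|\Pi d_i\|/\theta$, so the two sums in (14) have total norm at most $g\|\Pi d_i\|/4$. It follows that
$$\|\Pi d_{i+\ell}\|\ge(\nu+g/4)\|\Pi d_i\|\ge\theta\|(I-\Pi)d_{i+\ell}\|.$$
Thus the cone is preserved, and $\|\Pi d\|$ grows by a factor of at least $1+g/4$.

*Exit from the ball.* We have $c\kappa h\ge1/n$. After $O(\kappa^{-1}\log n)$ such blocks, $\|\Pi d\|$ would exceed $2\ge2\rho$. This is impossible while both trajectories are in the ball.

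For large $C_0$, these blocks end before time $j+m$. By (12), all of them are good with probability $1-o(1)$. So one of the two trajectories leaves the ball with probability at least $2p$. By symmetry, $x$ leaves it with probability at least $p$.

By Doob's inequality and (12),
$$\mathbb P\Big(\max_{i\le m}\Big\|\sum_{k=j+1}^{j+i}h_k\zeta_k\Big\|\ge\rho/2\Big)\le Cmh^2/\rho^2=o(1).$$
Hence $\sum_kh_k\|\nabla F(x_{k-1})\|\ge\rho/2$ with probability at least $p/2$. On that event, Cauchy–Schwarz bounds the sum in (11) below by $\rho^2/(4mh)\ge c\rho^2\kappa/\log n$. ∎

For fixed $\kappa$, uniform continuity of $\nabla^2F$ near $\mathcal C$ provides a fixed $\rho$ to which Lemma 4 applies for all large $n$.

*Proof of Theorem 2.* **Step 1: the target set.** Let $\mathcal Z=\Phi(\{x\in\mathcal C:\chi(x)=0\})$. This set is compact. It contains every local minimizer of $f$ on $\mathcal M$, since $\Phi(\mathcal C)=\mathcal M$. By Theorem 1(c) and (R1), $\mathcal Z\subset\mathcal M^\circ$.

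If $\chi(x)=0$, the submersion property gives $\operatorname{grad}f(\Phi(x))=0$ and $\nabla^2F=D\Phi^*\,\mathrm{Hess}f\,D\Phi$. So the Riemannian Hessian is positive semidefinite, and (R2) applies at each point of $\mathcal Z$. In particular, $\mathcal Z$ is exactly the set of local minimizers.

Cover $\mathcal Z$ by finitely many of the open neighborhoods in (R2). In each of them, all stationary points have the same value of $f$. Thus $\mathcal Z$ splits into finitely many disjoint compact pieces on which $f$ is constant.

For small $r>0$, let $\mathcal U=\{X\in\mathcal M:\operatorname{dist}(X,\mathcal Z)\le2r\}$, a compact subset of $\mathcal M^\circ$. On a neighborhood of $\mathcal U$, let $\phi$ be $f$ minus its value on the nearest piece. Then $0\le\phi\le C\|\operatorname{grad}f\|^2$. Zeros of $\phi$ are local minimizers, so they lie in $\mathcal Z$.

Since $\phi$ is nonnegative and $C^2$, we also have $\|\operatorname{grad}f\|^2\le C\phi$ on $\mathcal U$. Together with the submersion property and compactness, this gives
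$$\phi(\Phi(x))\asymp\|\operatorname{grad}f(\Phi(x))\|^2\asymp\|\nabla F(x)\|^2\qquad\text{on }\mathcal C\cap\Phi^{-1}(\mathcal U). \tag{15}$$

Consider the continuous function $q(x)=\mathbb E[\nabla\tilde F(x)^\top\nabla^2F(x)\nabla\tilde F(x)]$. Over $\mathcal Z$, the matrix $\nabla^2F$ is positive semidefinite and nonzero. Its top eigenvector $e$ has $D\Phi\,e\ne0$, so $q>0$ by (A2). After decreasing $r$,
$$q\ge c\qquad\text{on }\mathcal C\cap\Phi^{-1}(\mathcal U). \tag{16}$$

Fix any $\delta>0$ smaller than the infimum of $\phi$ on $\{r\le\operatorname{dist}(\cdot,\mathcal Z)\le2r\}$. Put $\mathcal T_\delta=\{X\in\mathcal U:\phi(X)<\delta\}$. This set is open in $\mathcal M$. For large $n$, a step starting in $\mathcal T_\delta$ ends in $\mathcal U$, near the same piece.

**Step 2: reaching the target.** On the compact set $\mathcal C\setminus\Phi^{-1}(\mathcal T_{\delta/2})$, we have $\chi\ge\kappa$ for a fixed $\kappa\in(0,1]$. Apply Lemma 4. Here $m\asymp\sqrt n\log^{3/2}n$, so $mh^2=o(1/\log n)$. With (10), we obtain
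$$\mathbb E[F(x_{j+m})\mid\mathcal F_j]\le F(x_j)-c/\log n\qquad\text{if }X_j\notin\mathcal T_{\delta/2}.$$

Sum this inequality up to the first visit to $\mathcal T_{\delta/2}$ among the times $j,j+m,\dots,j+(J-1)m$. The conditional probability of no visit is at most $\Delta\log n/(cJ)$. This is at most $1/2$ for $J=\lceil C\log n\rceil$.

The interval $[n,2n]$ contains at least $n^{1/3}$ consecutive rounds of length $Jm$. So the first time $\tau\ge n$ with $X_\tau\in\mathcal T_{\delta/2}$ is at most $2n$, except with probability $2^{-n^{1/3}}$.

**Step 3: staying there.** Let $\tau'$ be the first time after $\tau$ at which $X_k\notin\mathcal T_\delta$. Up to time $\tau'$, the increments of $\phi(X_k)$ equal those of $F(x_k)$. Hoeffding's lemma gives, for $\beta>0$,
$$\mathbb E\big[e^{-\beta h_k\nabla F(x_{k-1})^\top\zeta_k}\mid\mathcal F_{k-1}\big]\le e^{C\beta^2h_k^2\|\nabla F(x_{k-1})\|^2}.$$
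Take $\beta=c/h$ with $c$ small. By (10), the process $\exp\big(\beta\phi(X_k)-\beta Ch^2(k-\tau)\big)$, started at $\tau$ and stopped at $\min(\tau',4n)$, is a supermartingale.

Since $nh^2\to0$, we have $3Cnh^2\le\delta/4$ for large $n$. Hence $\tau'\le4n$ has probability at most $e^{-\beta\delta/4}$. Define
$$\mathcal E_k=\mathcal A_n\cap\{X_j\in\mathcal T_\delta\text{ for }2n\le j\le k\}.$$
Lemma 3 and Steps 2 and 3 give
$$\mathbb P(\mathcal E_{4n}^c)\le n^{-2}\qquad\text{for large }n. \tag{17}$$

By Borel–Cantelli, almost surely $X_k\in\mathcal T_\delta$ for all large $k$. Letting $\delta\to0$ along a sequence proves $\operatorname{dist}(X_k,\mathcal Z)\to0$. If $f$ is Morse on $\mathcal M^\circ$, then $\mathcal Z$ is finite. Since $\|X_k-X_{k-1}\|\to0$, the sequence then converges to one of its points.

**Step 4: the rate.** On $\mathcal E_{k-1}$, Taylor's theorem gives, uniformly,
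$$\mathbb E[\phi(X_k)\mid\mathcal F_{k-1}]=\phi(X_{k-1})-h_k\|\nabla F(x_{k-1})\|^2+\tfrac12h_k^2\,q(x_{k-1})+o(h^2).$$
Put $u_k=\mathbb E[\phi(X_k)\mathbf 1_{\mathcal E_k}]$. By (17), replacing $\mathcal E_k$ by $\mathcal E_{k-1}$ changes this expectation by $O(n^{-2})=o(h^2)$. Using (15) and (16), we get
$$(1-Ch)u_{k-1}+ch^2\le u_k\le(1-ch)u_{k-1}+Ch^2\qquad(2n<k\le4n).$$
Since $0\le u_{2n}\le\delta$ and $nh\ge n^{1/3}$, it follows that $u_k\asymp h$ for $3n\le k\le4n$.

Take $n=\lfloor K/3\rfloor$. On $\mathcal E_K$, use (15) and $\|\nabla F(v_K)\|^2=\|\nabla F(x_K)\|^2/\sqrt{\log n}$. Off $\mathcal E_K$, both $\operatorname{grad}f(X_K)$ and $\nabla F(v_K)$ are bounded, so (17) makes their contribution negligible. The two expectations in the theorem therefore have orders $h$ and $h/\sqrt{\log n}$. ∎

### A.5 Theorem 3

*Proof.* Summing (10) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A_n}\sum_{n<k\le4n}h_k\|\nabla F(x_{k-1})\|^2\Big]\le\Delta+Cnh^2\le C.$$
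Sum (11) over $n\le j<2n$. Each index $k$ is counted at most $m$ times. For $\kappa,\rho$ as in Lemma 4, this yields
$$\frac1n\sum_{j=n}^{2n-1}\mathbb P\big(\mathcal A_n,\ \chi(x_j)\ge\kappa\big)\le\frac{Cm\log n}{n\rho^2\kappa}\le\frac{C\log^{5/2}n}{\sqrt n\,\rho^2\kappa^2}. \tag{18}$$

**(a)** The points of $\mathcal C$ whose image is at distance at least $\varepsilon$ from all stationary points form a compact set. By Theorem 1(b), $\chi$ is positive on it. The same result gives $\chi\ge c\varepsilon^2$ wherever $\|\operatorname{grad}f\|\ge\varepsilon$. So both conditions in (a) imply $\chi\ge\kappa$ for a fixed $\kappa>0$.

Summing (18) and the bound on $\mathbb P(\mathcal A_n^c)$ over dyadic windows gives the count. Since $\operatorname{grad}f$ is bounded, the average of $\mathbb E\|\operatorname{grad}f(X_k)\|^2$ over $k<K$ is at most $\varepsilon^2+o(1)$. As $\varepsilon$ is arbitrary, the minimum tends to zero.

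**(b)** Now $\nabla^2F$ is Lipschitz near $\mathcal C$. Lemma 4 applies with $\rho=c\kappa^2$ for every $\kappa\in[\kappa_n,1]$, where $\kappa_n=Cn^{-1/12}\log^{1/3}n$. By Theorem 1(b) and boundedness, $\|\operatorname{grad}f\|^2\le C\min(\chi,1)$ on $\mathcal C$. Integrating (18) over $\kappa$ gives
$$\frac1n\sum_{j=n}^{2n-1}\mathbb E\|\operatorname{grad}f(X_j)\|^2\le Ce^{-c\sqrt n}+C\kappa_n+\frac{C\log^{5/2}n}{\sqrt n}\int_{\kappa_n}^1\frac{d\kappa}{\kappa^6}=O(n^{-1/12}\log n).$$
Take $n=\lfloor K/2\rfloor$. ∎
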